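\documentclass[fleqn,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Redundancy Threshold for the Convexity of a Penalty Promoting Sparsity Within and Across Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group penalty of Bayram and Bulek is not convex, but denoising with it in a Parseval frame is a convex problem whenever its two parameters satisfy $\lambda\gamma\leq1$. We ask whether this condition is necessary. For random complex frames in high dimension and groups of size $n\geq16$, we show that the answer changes at redundancy exactly $4n/(n+1)$. Below this value, the condition is necessary. Above it, the condition can be relaxed by an amount independent of the dimension. If the redundancy exceeds four and the groups are large, no condition is needed, because the penalty becomes a strongly convex function of the signal. For real frames, the threshold is $n$ instead. We also show that no full spark frame below the complex threshold makes the penalty convex, and we discuss consequences for audio denoising and deconvolution.
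\end{abstract}

\section{Introduction}

A non-convex penalty can often be used without giving up a convex cost function, since the data term compensates for a limited amount of negative curvature. When the penalty acts on the coefficients of a redundant frame, it is only evaluated on a subspace, and it may have less negative curvature there. In this paper, we determine when this happens for the penalty introduced by Bayram and Bulek \cite{BB}.

To be specific, split $u\in\C^N$ into $G$ non-overlapping groups $u^{(g)}$ of size $n\geq2$, so that $N=nG$. The penalty is
\begin{equation}\label{eqn:P}
\mathbf{P}_\gamma(u)=\gamma\sum_{g}\ \sum_{\substack{i<k\\ i,k\in g}}|u_iu_k|+\|u\|_1
=\gamma\Bigl(L(u)-\frac12\|u\|_2^2\Bigr)+\|u\|_1,
\qquad L(u)=\frac12\sum_g\|u^{(g)}\|_1^2 .
\end{equation}
Let $S\in\C^{N\times d}$ be the analysis operator of a Parseval frame, i.e., $S^*S=I$. It is shown in \cite{BB} that the denoising cost
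\begin{equation}\label{eqn:cost}
C(x)=\frac12\|y-x\|_2^2+\lambda\,\mathbf{P}_\gamma(Sx)
\end{equation}
is convex if $\lambda\gamma\leq1$. For an orthonormal basis this cannot be improved. We ask how much redundancy $\rho=N/d$ is needed to improve it, and whether redundancy can remove the non-convexity of $\mathbf{P}_\gamma$ altogether. Set
\begin{equation}
\rho_n=\frac{4n}{n+1}.
\end{equation}
For a random complex frame and $d\to\infty$, we prove that the following hold with probability tending to one (Prop.~\ref{prop:main}).
\begin{itemize}
\item If $\rho<\rho_n$ and $n\geq16$, then $C$ is non-convex for every $\lambda\gamma>1$.
\item If $\rho>\rho_n$, then $C$ is convex for all $\lambda\gamma\leq1+c$, where $c>0$ does not depend on $d$.
\item If $\rho>4$ and $n$ is large, then $x\mapsto\mathbf{P}_\gamma(Sx)$ is strongly convex for every $\gamma>0$. A fixed larger redundancy achieves this for every $n\geq2$.
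\end{itemize}
We do not prove the first statement for $2\leq n\leq15$. For these sizes we obtain a weaker conclusion at the same threshold, namely that the penalty is not convex (Prop.~\ref{prop:spark}).

\subsection*{Related Work}

For separable non-convex penalties such as the logarithmic and arctangent penalties, Parekh and Selesnick \cite{PS} found the critical parameter value in tight frame denoising. That value does not depend on the redundancy. The penalty \eqref{eqn:P} was extended to overlapping groups in \cite{Bay} and to general exclusivity patterns in \cite{SG}. Like the condition in \cite{BB}, the convexity conditions in those papers make no use of redundancy. The function $L$ is the Elitist-Lasso penalty \cite{Kow}. We know of no earlier threshold for its strong convexity on the range of a frame.

The closest work in technique concerns phase retrieval, which needs about $4d$ frame vectors \cite{HMW,CEHV}. Li \cite{Li} recently showed that $4d-5$ Gaussian vectors fail with probability tending to one. His proof plants a bad two-dimensional subspace and bounds the second moment of a likelihood ratio. Our proof of Prop.~\ref{prop:main}(a) follows this plan. The reduction to positive semidefinite overlaps, the overlap density, and a correlation bound with exponent $1/4$ per coefficient all appear in \cite{Li}. In our problem the coefficients of a group are coupled by an equation that involves their magnitudes. The main new step, Lemma~\ref{lem:key}, shows that this coupling costs no more than a single additional coefficient.

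Parts (b) and (c) of Prop.~\ref{prop:main} use covering arguments of the kind familiar from Kashin's theorem \cite{Kas}. The use of non-immersion theorems in Prop.~\ref{prop:spark} is borrowed from \cite{HMW}. The symmetric signals in Prop.~\ref{prop:stft} are related to known ambiguities in phase retrieval from sampled spectrograms \cite{AW,GL}.

\subsection*{Notation and Preliminaries}

We write $\jj$ for the imaginary unit and $\circ$ for the componentwise product. Convexity on $\C^d$ refers to the underlying real space, and we assume $\lambda,\gamma>0$. A standard complex Gaussian variable has $\E|z|^2=1$. A \emph{random frame} is a Parseval frame whose range $\cV\subset\C^N$ is a uniformly distributed $d$-dimensional subspace. Such a subspace is obtained as the range of an $N\times d$ standard complex Gaussian matrix. Symbols introduced in an appendix are local to that appendix.

\subsection*{Outline}

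Section~\ref{sec:margin} reduces the question to a single number attached to the frame and locates the thresholds. Section~\ref{sec:denoise} treats the short-time Fourier transform (STFT), and Section~\ref{sec:deconv} treats deconvolution. We conclude in Section~\ref{sec:conc}. The longer proofs are in the appendices.

\section{The Convexity Margin of a Frame}\label{sec:margin}

Since $L$ is convex, the following quantity is non-negative.

\begin{defn}
The \emph{margin} $m(S)$ is the largest $m$ such that $L(Sx)-\frac m2\|x\|_2^2$ is convex.
\end{defn}

The margin depends only on $\cV$ and on the groups. It is an infimum of second difference quotients that are continuous in $S$, so it is measurable.

\begin{prop}\label{prop:exact}
The cost $C$ is convex if and only if $\lambda\gamma\,(1-m(S))\leq1$. The function $\mathbf{P}_\gamma(Sx)$ is convex if and only if $m(S)\geq1$.
\begin{proof}
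We can write $C$ as the sum of a convex function with linear growth and
\[
C_0(x)=\frac{1-\lambda\gamma}{2}\|x\|_2^2+\lambda\gamma\,L(Sx).
\]
Thus $C$ is convex if $C_0$ is. The converse holds because $t^{-2}C(tx)\to C_0(x)$ as $t\to\infty$. Finally, $C_0$ is convex exactly when $m(S)\geq1-1/(\lambda\gamma)$. The second claim is proved in the same way.
\end{proof}
\end{prop}

In words, the condition $\lambda\gamma\leq1$ is necessary exactly when the margin is zero.

\subsection{Frames for $\R^d$}

We begin with real frames and real signals, for which linear algebra suffices.

\begin{prop}\label{prop:real}
If $\rho<n$, every real Parseval frame has margin zero. If $\rho\geq n$, almost every real Parseval frame has positive margin.
\begin{proof}
On each region where the signs of $Sx$ are constant, $L(Sx)$ is half the sum of the squares of $G$ linear forms. If $\rho<n$, then $G<d$ and the forms vanish on a common non-zero vector. If $G\geq d$, then for almost every $\cV$ the forms have rank $d$ for each of the finitely many sign patterns. In that case $L(Sx)$ is convex and piecewise quadratic with positive definite pieces, so it is strongly convex.
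\end{proof}
\end{prop}

\subsection{Frames for $\C^d$}

For complex coefficients, changing a phase produces additional curvature. Suppose $u$ has no zero component, and set $\omega_i=u_i/|u_i|$. Given a direction $v$, write $\bar\omega_iv_i=a_i+\jj b_i$ with $a_i,b_i$ real. The second derivative of $t\mapsto L(u+tv)$ at $t=0$ is
\begin{equation}\label{eqn:hess}
\cH(u,v)=\sum_g\Bigl[\Bigl(\sum_{i\in g}a_i\Bigr)^2+\|u^{(g)}\|_1\sum_{i\in g}\frac{b_i^2}{|u_i|}\Bigr].
\end{equation}

\begin{lem}\label{lem:hess}
If no row of $S$ is zero, then $m(S)$ is the infimum of $\cH(u,v)/\|v\|_2^2$ over $u,v\in\cV$, where $v\neq0$ and $u$ has no zero component. Moreover,
\begin{equation}\label{eqn:lower}
\cH(u,v)\geq\frac1{2G}\Bigl(\sum_g\Bigl|\sum_{i\in g}a_i\Bigr|+\|b\|_1\Bigr)^2 .
\end{equation}
\begin{proof}
Each set $\{u\in\cV:u_i=0\}$ has real codimension two, so a dense family of segments avoids all of them. By continuity, convexity can be tested on these segments, where $L$ is smooth. For \eqref{eqn:lower}, the Cauchy--Schwarz inequality bounds the second term in \eqref{eqn:hess} from below by $(\sum_{i\in g}|b_i|)^2$. Applying it again to the resulting $2G$ squares gives the claim.
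\end{proof}
\end{lem}

We call $(u,v)$ a \emph{flat pair} if
\begin{equation}\label{eqn:flat}
u=\omega\circ r,\quad v=\omega\circ a,\quad |\omega_i|=1,\quad r_i>0,\quad a\in\R^N\setminus\{0\},\quad \sum_{i\in g}a_i=0\ \text{ for all } g.
\end{equation}
For such a pair, $L(u+tv)$ is constant for small $t$. Hence the margin is zero if $\cV$ contains a flat pair.

Flat pairs have real codimension $N+G$, and $\cV\times\cV$ has real dimension $4d$. The two numbers agree when $\rho=\rho_n$. This count proves nothing by itself, since real equations with inequality constraints need not have solutions. Our main result shows that it nevertheless gives the correct threshold.

\begin{prop}\label{prop:main}
Fix $n\geq2$ and $\rho\geq1$. Let $S$ be a random frame, with $d\to\infty$ and $N/d\to\rho$. There are absolute constants $C_1$ and $\rho_*$ such that each of the following holds with probability tending to one.
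\begin{enumerate}[(a)]
\item If $\rho<\rho_n$ and $n\geq16$, then $m(S)=0$.
\item If $\rho>\rho_n$, then $m(S)\geq n\exp(-C_1/\delta)$, where $\delta=1+1/n-4/\rho>0$.
\item If $\rho\geq\rho_*$, then $m(S)\geq3/2$.
\end{enumerate}
\begin{proof}
See Appendix~\ref{sec:below} for (a), and Appendix~\ref{sec:above} for (b) and (c).
\end{proof}
\end{prop}

Part (a) rests on the following correlation inequality. Let $\nu$ be the distribution of the $n\times2$ matrix with rows $y_i=\omega_i\,(r_i,a_i)$, where $\omega$, $r$, $a$ are independent and
\begin{itemize}
\item the $\omega_i$ are independent and uniform on the unit circle,
\item the $r_i$ are the absolute values of independent $\mathcal N(0,3/4)$ variables,
\item $a$ is $\mathcal N(0,\frac34I_n)$, conditioned on $\sum_ia_i=0$.
\end{itemize}
Stacking $G$ independent samples of $\nu$ gives a matrix whose columns form a flat pair.

For $Q\in\C^{2\times2}$ with spectral norm less than one, set $\Delta(Q)=\det(I-Q^*Q)$. Consider two jointly circular standard Gaussian row vectors $y,y'\in\C^2$ with $\E\,y^*y'=Q$. Let $K_Q(y,y')$ be their joint density divided by the product of their marginal densities.

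\begin{lem}\label{lem:key}
Let $n\geq16$, and let $(y_i)$ and $(y_i')$ be the rows of two independent samples of $\nu$. Then
\begin{equation}\label{eqn:key}
\Phi(Q):=\E\prod_{i=1}^nK_Q(y_i,y_i')\leq\Delta(Q)^{-(n+1)/4}.
\end{equation}
\begin{proof}
See Appendix~\ref{sec:key}.
\end{proof}
\end{lem}

\subsection{The Role of the Group Size}

For a fixed $\rho<4$, part (a) applies as soon as $n$ is large enough, and the margin is zero. For a fixed $\rho>4$, we have $\delta>1-4/\rho$, and by part (b) the margin grows at least linearly with $n$. Thus, for large groups, the penalty passes at redundancy four from being as non-convex as it is in a basis to being strongly convex. Real frames behave very differently. By Prop.~\ref{prop:real}, their margin is zero at any fixed redundancy once $n>\rho$.

We remark that a flat pair satisfies $|u_i+\jj v_i|=|u_i-\jj v_i|$ for all $i$, so a frame containing one fails phase retrieval. The two thresholds are nevertheless different. For $\rho_n<\rho<4$ and large $d$, every frame fails phase retrieval \cite{HMW}, whereas the margin of a random frame stays bounded away from zero.

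\subsection{An Extension to Deterministic Frames}

A frame has \emph{full spark} if any $d$ rows of $S$ are linearly independent. Almost every frame has this property. The next result holds for all group sizes, and its hypothesis is satisfied for large $d$ at any fixed $\rho<\rho_n$.

\begin{prop}\label{prop:spark}
Let $n\geq2$, and let $S$ be a complex Parseval frame with full spark. If $N+G\leq4d-5-2\log_2d$, then $m(S)<1$. In particular, $\mathbf{P}_\gamma(Sx)$ is not convex.
\begin{proof}
See Appendix~\ref{sec:spark}.
\end{proof}
\end{prop}

Some hypothesis on the frame is needed here. If the $g$th group consists of $n$ copies of $x_g/\sqrt n$, then $\rho=n$ and $L(Sx)=\frac n2\|x\|_2^2$. For $n=2$, this gives margin two at a redundancy below $\rho_2=8/3$.

\section{Application I: Denoising with the Short-Time Fourier Transform}\label{sec:denoise}

The audio experiment in \cite{BB} uses groups of size $16$ in an STFT whose window is four times as long as its hop. Since $\rho_{16}=64/17<4$, a random frame with this group size and redundancy four has a positive margin. We now show that the STFT does not.

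Consider $d$-periodic signals, a hop size $T$ such that $2T$ divides $d$, and a real window satisfying $w_l=w_{K-l}$ for $0\leq l\leq K$. Suppose that
\begin{equation}
(Sx)_{t,k}=\sum_{l=0}^Kw_l\,x_{tT+l}\,e^{-2\pi\jj lk/M},\qquad 0\leq t<d/T,\quad 0\leq k<M,
\end{equation}
defines a Parseval frame. For each $t$, divide the $M$ channels into the same $B$ groups.

\begin{prop}\label{prop:stft}
If $2B<T$, then $m(S)=0$. For $\lambda\gamma>1$, the cost $C$ is non-convex even when it is restricted to real signals.
\begin{proof}
Let $X$ be the space of real $2T$-periodic signals with $x_{K-l}=x_l$ for all $l$. Its dimension is at least $T$. For $x\in X$, we have $x_{tT+K-l}=x_{l-tT}=x_{tT+l}$. Every windowed segment is therefore symmetric, and $e^{\pi\jj Kk/M}(Sx)_{t,k}$ is real.

Choose a point of $X$ at which the only zero coefficients are those that vanish on all of $X$. Near this point, the $\ell_1$ norm of each group is a linear function on $X$. By periodicity, at most $2B$ of these functions are distinct. Since $2B<T$, they are all constant along some non-zero direction in $X$, and so is $L(Sx)$. Both claims now follow as in Prop.~\ref{prop:exact}.
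\end{proof}
\end{prop}

In \cite{BB}, the hop size is $240$ and a group covers $320$~Hz at a sampling rate of $16$~kHz. This gives $B=50$, or $B=60$ if the $16$ channels are taken from a $960$-point transform. For any symmetric window, the condition $\lambda\gamma\leq1$ is thus necessary in that experiment. It remains necessary under any amount of zero padding that keeps the bandwidth of the groups fixed.

\section{Application II: Deconvolution}\label{sec:deconv}

For deconvolution, \cite{BB} turns to a non-convex formulation, because a singular operator $H$ leaves no curvature to spare in the data term. With an analysis prior, the margin can supply this curvature. Let
\begin{equation}
D(x)=\frac12\|y-Hx\|_2^2+\lambda\,\mathbf{P}_\gamma(Sx),
\end{equation}
and let $\sigma$ be the smallest eigenvalue of $H^*H$.

\begin{prop}
If $\mu=\sigma+\lambda\gamma\,(m(S)-1)>0$, then $D$ has a unique minimizer and no other local minimizer. The minimizer is a Lipschitz function of $y$, with constant $\|H\|/\mu$.
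\begin{proof}
By \eqref{eqn:P}, $D$ is strongly convex with modulus $\mu$. Replacing $y$ by $y'$ changes $D$ by an affine function with gradient $H^*(y-y')$. This moves the minimizer by at most $\|H^*(y-y')\|_2/\mu$.
\end{proof}
\end{prop}

For the frames in Prop.~\ref{prop:main}(c), and for those in (b) with $\rho>4$ and large $n$, we have $\mu>0$ for every $H$, $\lambda$ and $\gamma$. We do not claim that these frames give good reconstructions. A non-zero signal has at most $d-1$ zero coefficients in a random frame, and we have not optimized the constants.

\section{Conclusion}\label{sec:conc}

We showed that the convexity condition for the penalty of Bayram and Bulek depends on the frame, in contrast to the condition for the separable penalties of \cite{PS}. For random complex frames and $n\geq16$, the condition $\lambda\gamma\leq1$ ceases to be necessary at redundancy $4n/(n+1)$. For large groups, the penalty itself becomes convex at redundancy four.

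Two questions remain. One is whether Prop.~\ref{prop:main}(a) holds for $2\leq n\leq15$, and the other is the exact redundancy at which the margin reaches one for a given $n$.

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}

Set $\alpha=1/(2n)\leq1/32$ and $\Delta=\Delta(Q)$.

\subsection{Reduction to Positive Semidefinite $Q$}

Composing Gaussian transition kernels gives $K_{RR'^*}(y,y')=\E_z\,K_R(y,z)K_{R'}(y',z)$, where $z$ is standard Gaussian. For a singular value decomposition $Q=U\Sigma V^*$, take $R=U\Sigma^{1/2}$ and $R'=V\Sigma^{1/2}$. The Cauchy--Schwarz inequality in $(z_1,\dots,z_n)$ gives $\Phi(Q)^2\leq\Phi(U\Sigma U^*)\,\Phi(V\Sigma V^*)$. We may therefore assume $Q\succeq0$.

With $y_\pm=(y\pm y')/\sqrt2$, we then have
\[
K_Q(y,y')\,e^{-\frac23(\|y\|^2+\|y'\|^2)}=\Delta^{-1}\exp\Bigl(-\tfrac23\bigl(y_+Ay_+^*+y_-By_-^*\bigr)\Bigr),
\]
where $A=(I-Q/2)(I+Q)^{-1}$ and $B=(I+Q/2)(I-Q)^{-1}$.

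Write $y=\omega w$ and $y'=\omega'w'$, with $w=(r,a)$ and $w'=(r',a')$ real. Let $\omega/\omega'=e^{\jj\theta}$, $c=\cos(\theta/2)$, $s=\sin(\theta/2)$ and $w_\pm=(w\pm w')/\sqrt2=(r_\pm,a_\pm)$. Up to a common unimodular factor, $y_\pm=c\,w_\pm+\jj s\,w_\mp$. Thus $y_+Ay_+^*+y_-By_-^*$ is a positive definite quadratic form in $(w_+,w_-)\in\R^4$. Denote its determinant by $R(\theta)$. For fixed $r_\pm$, its quadratic part in $a_\pm$ is $H^+a_+^2+H^-a_-^2$, where
\[
H^+=c^2A_{22}+s^2B_{22},\qquad H^-=s^2A_{22}+c^2B_{22}.
\]
Their product is
\[
h(\theta)=H^+H^-=A_{22}B_{22}\cos^2\theta+\tfrac14(A_{22}+B_{22})^2\sin^2\theta .
\]

\subsection{Removing the Group Constraint}

Fix the phases and the variables $r_i,r_i'$. Consider $\prod_iK_Q(y_i,y_i')$ as a weight on the unconditioned Gaussian distribution of $(a,a')$. Conditioning on $\sum_ia_{+,i}=\sum_ia_{-,i}=0$ multiplies the expectation of this weight by a ratio of two densities. The numerator is the density of the two sums at zero under the weighted distribution, and the denominator is their density at zero under the unweighted one.

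Under the weighted distribution, the $a_{\pm,i}$ are independent Gaussians with variances $3/(4H_i^\pm)$. Bounding the numerator by its maximum and using the AM--GM inequality, we find that the ratio is at most
\[
\Bigl(\frac1n\sum_i\frac1{H_i^+}\Bigr)^{-1/2}\Bigl(\frac1n\sum_i\frac1{H_i^-}\Bigr)^{-1/2}\leq\prod_ih(\theta_i)^\alpha .
\]
The expectation now factors over $i$. Replacing $(\omega,w)$ by $(-\omega,-w)$ changes neither $y$ nor $h(\theta)$. So we may take $w$ and $w'$ to be $\mathcal N(0,\frac34I_2)$, with no sign restriction on $r$ or $r'$. Gaussian integration gives
\[
\Phi(Q)\leq(J/\Delta)^n,\qquad J=\E_\theta\bigl[h(\theta)^\alpha R(\theta)^{-1/2}\bigr],
\]
where $\theta$ is uniform. It remains to prove that
\begin{equation}\label{eqn:goal}
J\leq\Delta^{3/4-\alpha/2}.
\end{equation}

\subsection{The Determinant}

Let $q_1\geq q_2$ be the eigenvalues of $Q$, and set $x_k=q_k^2$. For the corresponding eigenvalues $A_k,B_k$ of $A,B$, define
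\[
D_k=A_kB_k=\frac{1-x_k/4}{1-x_k},\qquad F_k=\frac{A_k+B_k}2=\frac{1+x_k/2}{1-x_k}.
\]
As functions of $x_k$, the quantities $D_k$, $F_k$ and $F_k/D_k$ are increasing. Hence $F_k^2/D_k$ is increasing as well.

We can write $A=\bar AI-\sigma Z$ and $B=\bar BI+\tau Z$, where $Z$ is Hermitian with eigenvalues $\pm1$, and $\sigma,\tau\geq0$ satisfy
\[
\kappa:=\sigma\tau=\frac{9(q_1-q_2)^2}{16\,\Delta}.
\]
A common real rotation of $w_\pm$ preserves $R(\theta)$ and brings the real part of $Z$ to $\operatorname{diag}(t,-t)$, with $0\leq t\leq1$. The quadratic form then splits into two $2\times2$ blocks. Set $A_\pm=\bar A\pm\sigma t$ and $B_\pm=\bar B\pm\tau t$. The first block has diagonal entries $c^2A_-+s^2B_+$ and $s^2A_++c^2B_-$, and its off-diagonal entry has modulus $|cs|(\sigma+\tau)\sqrt{1-t^2}$. Its determinant is
\[
c^2A_-B_-+s^2A_+B_++c^2s^2\det(B-A).
\]
The determinant of the second block is obtained by exchanging $c$ and $s$. Define
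\[
p=\bar A\bar B+\kappa t^2,\quad g=\sqrt{A_-A_+B_-B_+},\quad \beta=\tfrac14\det(B-A)\geq0,\quad f=p+\beta .
\]
Then $g\leq p\leq f$, and the two determinants are $p+\beta\sin^2\theta\pm\sqrt{p^2-g^2}\cos\theta$. Multiplying them, we obtain
\[
R(\theta)=(g\cos^2\theta-f\sin^2\theta)^2+W\cos^2\theta\sin^2\theta,\qquad W=(p+g)(p+g+2\beta).
\]
Set $U=fg$. The substitutions $T=\tan\theta$ and $z=fT-g/T$, for $0<\theta<\pi/2$, give
\begin{equation}\label{eqn:J}
J=\frac2\pi\int_{\R}\frac{h^\alpha\,dz}{\sqrt{(z^2+4U)(z^2+W)}} .
\end{equation}

We now compare with the case $t=1$, keeping $q_1,q_2$ fixed. By the AM--GM inequality,
\[
\frac{dg}{d(t^2)}=-\frac{\sigma^2B_-B_++\tau^2A_-A_+}{2g}\leq-\kappa,
\qquad\text{while}\qquad \frac{dp}{d(t^2)}=\frac{df}{d(t^2)}=\kappa .
\]
Hence $p+g$ and $fg$ are non-increasing in $t$. At $t=1$, we have $R(\theta)=\prod_k(D_k\cos^2\theta+F_k^2\sin^2\theta)$, $f=F_1F_2$ and $g=\sqrt{D_1D_2}$. It follows that
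\begin{equation}\label{eqn:mono}
U\geq U_1:=\sqrt{D_1D_2}\,F_1F_2,\qquad
W\geq W_1:=\bigl(\sqrt{D_1}F_2+\sqrt{D_2}F_1\bigr)^2\geq4U_1,\qquad f\geq F_1F_2-\kappa .
\end{equation}
Finally, let $\chi(x)=(1-x/4)(1+x/2)^2=1+\frac34x-\frac1{16}x^3$. This function increases on $[0,1]$ from $\chi(0)=1$, so
\begin{equation}\label{eqn:U1}
U_1^{-1/2}=\Delta^{3/4}\bigl(\chi(x_1)\chi(x_2)\bigr)^{-1/4}\leq\Delta^{3/4}\chi(x_1)^{-1/4}.
\end{equation}

\subsection{The Case $x_1\leq6/7$}

Since $h\leq F_1^2$, \eqref{eqn:J} and \eqref{eqn:mono} give $J\leq F_1^{2\alpha}U_1^{-1/2}$. By \eqref{eqn:U1} and $\Delta\leq1-x_1$, it suffices to show that $\bigl(F_1^4(1-x_1)\bigr)^{\alpha/2}\leq\chi(x_1)^{1/4}$. The base on the left is at least one, so we may take $\alpha=1/32$. The inequality then reads
\[
3\log(1-x_1)+16\log(1-x_1/4)+28\log(1+x_1/2)\geq0 .
\]
The left side is concave and vanishes at zero. At $x_1=6/7$, it exceeds $-5.84-3.86+9.98>0$. This proves \eqref{eqn:goal} in this case.

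\subsection{The Case $x_1>6/7$}

From $(q_1-q_2)^2\leq1-x_2$ we get $\kappa\leq\frac34D_1$, and from $(q_1-q_2)^2\leq x_1$ we get $\kappa\leq\frac38F_1F_2$. In particular, $f\geq\frac58F_1F_2$. In the original coordinates,
\[
A_{22}B_{22}=\frac{1+Z_{22}}2D_1+\frac{1-Z_{22}}2D_2+\kappa(1-Z_{22}^2)\leq\frac74D_1 .
\]
Since $F_k^2/D_k$ is increasing, we also have $D_1F_2^2\leq U_1\leq U$. Therefore
\[
h\leq A_{22}B_{22}+F_1^2T^2\leq\frac{64}{25F_2^2}\bigl(U+(fT)^2\bigr).
\]
Now $2fT=z+\sqrt{z^2+4U}$, so the average of the right side over $\pm z$ is $32(z^2+4U)/(25F_2^2)$. Using the concavity of $h\mapsto h^\alpha$ in \eqref{eqn:J}, and then \eqref{eqn:mono}, we find
\[
J\leq\Bigl(\frac{32}{25F_2^2}\Bigr)^\alpha\,\frac2\pi\int_\R(z^2+4U_1)^{\alpha-1/2}(z^2+W_1)^{-1/2}\,dz .
\]
Define $\xi\geq0$ by $e^{2\xi}=\sqrt{D_2}F_1/(\sqrt{D_1}F_2)$, so that $W_1=4U_1\cosh^2\xi$. The Cauchy--Schwarz inequality gives
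\[
J\leq U_1^{-1/2}\Bigl(\frac{128\,U_1}{25F_2^2}\Bigr)^\alpha\Bigl(\frac{I_0}{\cosh\xi}\Bigr)^{1/2},
\qquad I_0=\frac1\pi\int_\R(1+z^2)^{-15/16}dz=\frac{\Gamma(7/16)}{\sqrt\pi\,\Gamma(15/16)}<1.1 .
\]
Since $F_k/D_k$ is increasing, $F_1/F_2\leq e^{4\xi}$. Thus $U_1/F_2^2\leq\Delta^{-1/2}e^{4\xi}$. Using \eqref{eqn:U1} and $\alpha\leq1/32$, we obtain
\[
\Bigl(\frac{J}{\Delta^{3/4-\alpha/2}}\Bigr)^4\leq\frac{(128/25)^{1/8}\,(1.1)^2}{\chi(6/7)}\cdot\frac{e^{\xi/2}}{\cosh^2\xi}.
\]
The last factor is largest when $\tanh\xi=1/4$, where it equals $\frac{15}{16}(5/3)^{1/4}<1.07$. Also, $(128/25)^{1/8}<1.23$ and $\chi(6/7)=550/343>1.6$. Since $1.23\cdot1.21\cdot1.07<1.6$, \eqref{eqn:goal} follows.

\section{Proof of Prop.~\ref{prop:main}(a)}\label{sec:below}

We show that planting a flat pair in $\cV$ changes its distribution by $o(1)$ in total variation.

Let $Y\in\C^{N\times2}$ consist of $G$ independent samples of $\nu$. For $0<\eta\leq1$, set $Y_\eta=\eta Y+\sqrt{1-\eta^2}\,Z$, where $Z$ is an independent standard Gaussian matrix. For $4\leq k\leq N$, let $\mathbb P_k$ be the uniform distribution on the $k$-dimensional subspaces of $\C^N$. Let $\mathbb P_{k,\eta}$ be the distribution of a uniformly chosen $k$-dimensional subspace containing the columns of $Y_\eta$. Under $\mathbb P_{d,1}$, the margin is almost surely zero.

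We use the following standard fact (see \cite[Lemma~3.5]{Li}). If $X,X'\in\C^{k\times2}$ are independent and uniformly distributed among matrices with orthonormal columns, then $Q=X^*X'$ has density $\pi^{-4}c_k\,\Delta(Q)^{k-4}$ on the unit ball of the spectral norm, where $c_k=(k-1)(k-2)^2(k-3)$. Moreover, since $\Delta(Q)$ is a product of independent $\mathrm{Beta}(k-2,2)$ and $\mathrm{Beta}(k-3,2)$ variables,
\begin{equation}\label{eqn:moment}
\E\,\Delta(Q)^{-s}=c_k/c_{k-s},\qquad s<k-3 .
\end{equation}

\subsection{A Formula for the Second Moment}

Let $\eta<1$. The column space of $Y_\eta$ has a density $p$ with respect to the uniform distribution on complex planes. The density of $\mathbb P_{k,\eta}$ with respect to $\mathbb P_k$ is then $\ell_k(\cV)=\E[p(\Pi)\,|\,\cV]$, where $\Pi$ is a uniform plane in $\cV$.

Consider two conditionally independent uniform planes in $\cV\sim\mathbb P_k$. Their joint distribution is unitarily invariant, so it is determined by the singular values of their overlap $Q$. By the fact above, its density with respect to two independent uniform planes in $\C^N$ is $(c_k/c_N)\,\Delta(Q)^{k-N}$. Consequently,
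\begin{equation}\label{eqn:energy}
\E\,\ell_k^2=\frac{c_k}{c_N}\,\E\,\Delta(Q_\eta)^{-(N-k)},
\qquad Q_\eta=(Y_\eta^*Y_\eta)^{-1/2}\,Y_\eta^*Y_\eta'\,(Y_\eta'^*Y_\eta')^{-1/2},
\end{equation}
where $Y_\eta'$ is an independent copy of $Y_\eta$.

\subsection{A Uniform Bound}

The density of $Y_\eta$ with respect to the standard Gaussian distribution is $\varphi(M)=\E\prod_{i=1}^NK_{\eta I}(Y_i,M_i)$, where $Y_i$ and $M_i$ denote rows. Let $A$ be an $N\times k$ standard Gaussian matrix, and set $\Lambda(A)=\E_X\,\varphi(AX)$, with $X$ as above. If the distribution of $A$ is weighted by $\Lambda$, its range has distribution $\mathbb P_{k,\eta}$. Thus $\ell_k$ is the conditional expectation of $\Lambda$ given the range of $A$.

The rows of $AX$ and $AX'$ have cross-covariance $Q=X^*X'$. Set $s=(N+G)/4$. By Jensen's inequality, the composition rule for the kernels, Lemma~\ref{lem:key} and \eqref{eqn:moment},
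\begin{equation}\label{eqn:bounded}
\E\,\ell_k^2\leq\E\,\Lambda^2=\E\,\Phi(\eta^2Q)^G\leq\E\,\Delta(Q)^{-s}=c_k/c_{k-s},\qquad\text{if } s<k-3 .
\end{equation}
Since $\rho<\rho_n$, the difference $d-s$ is at least a fixed positive multiple of $N$. Take $k=\lceil(d+s)/2\rceil$. Then \eqref{eqn:energy} and \eqref{eqn:bounded} bound $\E\,\Delta(Q_\eta)^{-(N-k)}$ uniformly in $\eta$ and in large $N$. Also, $N-k\geq(1+c)(N-d)$ for a fixed $c>0$. The variables $\Delta(Q_\eta)^{-(N-d)}$ are therefore uniformly integrable.

\subsection{The Limit}

Take any sequence $\eta=\eta_N\to1$ with $\eta_N<1$. By the law of large numbers, $Y_\eta^*Y_\eta/N$ converges in probability to $\Sigma=\frac34\operatorname{diag}(1,1-1/n)$. The matrix $Y_\eta^*Y_\eta'$ is a sum of $G$ independent, identically distributed terms with bounded fourth moments. Because the phases are independent and uniform, these terms are centered and circular, and different rows are uncorrelated. The central limit theorem shows that $N^{-1/2}Y_\eta^*Y_\eta'$ converges in distribution to $\Sigma^{1/2}\,\Xi\,\Sigma^{1/2}$, where $\Xi$ is a $2\times2$ standard complex Gaussian matrix. Hence $\sqrt N\,Q_\eta$ converges in distribution to $\Xi$. By uniform integrability,
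\[
\E\,\Delta(Q_\eta)^{-(N-d)}\to\E\exp\bigl((1-1/\rho)\|\Xi\|_F^2\bigr)=\rho^4 .
\]
Since $c_d/c_N\to\rho^{-4}$, \eqref{eqn:energy} gives $\E\,\ell_d^2\to1$. As $\E\,\ell_d=1$, the total variation distance between $\mathbb P_{d,\eta_N}$ and $\mathbb P_d$ tends to zero.

For fixed $N$, $\mathbb P_{d,\eta}$ converges weakly to $\mathbb P_{d,1}$ as $\eta\to1$, and total variation is lower semicontinuous under weak convergence. We may therefore choose $\eta_N\to1$ such that
\[
\|\mathbb P_{d,1}-\mathbb P_d\|_{\mathrm{TV}}\leq\|\mathbb P_{d,\eta_N}-\mathbb P_d\|_{\mathrm{TV}}+1/N .
\]
The right side tends to zero, so $\mathbb P_d(m=0)\to1$.

\section{Proof of Prop.~\ref{prop:main}(b) and (c)}\label{sec:above}

Let $\cV$ be the range of an $N\times d$ standard Gaussian matrix $A$. We use the standard bound $\|A\|\leq(1+o(1))(\sqrt N+\sqrt d)$, which holds with probability tending to one. In particular, we may work on the event $\|A\|\leq4\sqrt N$, on which $\|Ax\|_1\leq4N\|x\|_2$ for all $x$.

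\subsection{Part (b)}

For large $d$, we have $N+G-4d\geq\delta N/2$, and hence $d\leq3N/8$. An $\ell_1$ ball of radius $tN$ in $\C^N$ has volume $(2\pi)^N(tN)^{2N}/(2N)!$. Therefore
\begin{equation}\label{eqn:ball}
\text{a standard Gaussian vector lies in any such ball with probability at most }(2t)^{2N}.
\end{equation}
Apply this to a $t$-net of the unit sphere. Except with probability $(3/t)^{3N/4}(10t)^{2N}$, we have $\|Ax\|_1>5tN$ on the net, and so $\|Ax\|_1\geq tN$ on the sphere. We may thus assume that $\|Ax\|_1\geq c_0N\|x\|_2$ for all $x$, where $c_0\leq1$ is a small absolute constant.

Let $\epsilon\leq c_0/2$. Suppose there are unit vectors $x,h$ such that $u=Ax$ has no zero component and, for $v=Ah$,
\begin{equation}\label{eqn:bad}
\sum_g\Bigl|\sum_{i\in g}a_i\Bigr|+\|b\|_1\leq\epsilon N .
\end{equation}
Write $h=\zeta x+h^\perp$, with $h^\perp$ orthogonal to $x$ in $\C^d$. Then
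\[
\epsilon N\geq\Bigl|\sum_i\bar\omega_iv_i\Bigr|\geq|\zeta|\,\|u\|_1-\|Ah^\perp\|_1\geq\bigl(c_0-5\|h^\perp\|_2\bigr)N ,
\]
so $\|h^\perp\|_2\geq c_0/10$.

Let $r_i=|u_i|$, and obtain $\tilde a$ from $a$ by subtracting the mean of each group. Then $u=\omega\circ r$ and $\|v-\omega\circ\tilde a\|_1\leq\epsilon N$. The vectors $r$ and $\tilde a$ have norm at most $4\sqrt N$ and lie in real spaces of dimensions $N$ and $N-G$. We round each $\omega_i$ to within $\epsilon$, and $r$ and $\tilde a$ to within $\epsilon\sqrt N$ in the Euclidean norm. We also round $x$ and $h$ to within $\epsilon$, using a net inside the set of unit pairs with $\|h^\perp\|_2\geq c_0/10$. There are at most $(9/\epsilon)^{3N-G+4d}$ possible outcomes $(\omega_0,r_0,a_0,x_0,h_0)$. The rounded values satisfy
\[
\|Ax_0-\omega_0\circ r_0\|_1\leq10\epsilon N,\qquad \|Ah_0-\omega_0\circ a_0\|_1\leq10\epsilon N .
\]
Given $Ax_0$, the entries of $Ah_0$ are independent Gaussians with variance at least $(c_0/10)^2$. By \eqref{eqn:ball}, each fixed outcome satisfies the two inequalities with probability at most $(20\epsilon)^{2N}(200\epsilon/c_0)^{2N}$. The union bound gives a total of at most
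\[
C^N\epsilon^{N+G-4d}\leq\bigl(C\epsilon^{\delta/2}\bigr)^N,
\]
where $C$ is absolute. This tends to zero for $\epsilon=\exp(-C'/\delta)$, with $C'$ a large absolute constant.

Thus, with probability tending to one, no pair satisfies \eqref{eqn:bad}. Lemma~\ref{lem:hess} then gives $m(S)\geq\epsilon^2N^2/(2G\cdot16N)=\epsilon^2n/32$, which proves (b).

\subsection{Part (c)}

If $\rho\geq8$, then $\delta\geq1/2$, and (b) proves the claim for all $n$ above an absolute constant. Fix one of the finitely many remaining values of $n$.

Let $\cH_1$ be the term of \eqref{eqn:hess} for a single group, extended by zero where $u$ has a zero component. For unit vectors $x,h$, the coefficients of one group are distributed as $(u,\,\zeta u+\sqrt{1-|\zeta|^2}\,z)$, where $u,z$ are independent standard Gaussian vectors and $|\zeta|\leq1$. We have $\cH_1(u,\zeta u)=|\zeta|^2\|u\|_1^2$. From $\E|u_i|=\sqrt\pi/2$ and $\E|u_i|^{-1}=\sqrt\pi$, we find
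\[
\E\|u\|_1^2=\E\,\cH_1(u,z)=n\bigl(1+(n-1)\pi/4\bigr)>1.78\,n .
\]
The cross term has zero mean, so the expectation of $\cH_1$ takes this same value for every $\zeta$.

The function $\cH_1$ is non-negative and lower semicontinuous, so it is an increasing limit of bounded Lipschitz functions. By Dini's theorem on the disc $|\zeta|\leq1$, one of these, $\phi\leq\cH_1$, has expectation at least $1.7\,n$ for all $\zeta$.

When $\|A\|\leq4\sqrt N$, the average of $\phi$ over the groups of $(Ax,Ah)$ is Lipschitz in $(x,h)$, with a constant that depends only on $n$. Hoeffding's inequality on a net of size $e^{C_nd}$ shows that this average is at least $1.6\,n$ for all unit $x,h$, except with probability $e^{C_nd-c_nG}+o(1)$. For large $\rho$ this probability tends to zero, and we may also assume $\|A\|^2\leq1.05\,N$. Lemma~\ref{lem:hess} gives $m(S)\geq1.6/1.05>3/2$.

\section{Proof of Prop.~\ref{prop:spark}}\label{sec:spark}

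We use two results from topology. By Hirsch's theorem \cite{Hir}, a manifold of dimension less than $K$ immerses in $\R^K$ if its tangent bundle admits a continuous map to $\R^K$ that is linear and injective on each fibre. By \cite{SS}, $\C P^{d-1}$ does not immerse in $\R^K$ for $K=4d-5-2\alpha$, where $\alpha\leq\log_2d$ is the number of ones in the binary expansion of $d-1$. Our hypothesis implies $d\geq3$, so that $K>2d-2$, and it also implies $N+G\leq K$.

The tangent bundle of $\C P^{d-1}$ consists of the pairs $(x,h)$ with $\|x\|_2=1$ and $h\perp x$, up to a common phase. For $\epsilon>0$, set $u=Sx$, $v=Sh$ and $\omega_i=u_i/\max(|u_i|,\epsilon)$. The $N+G$ real numbers
\begin{equation}\label{eqn:bundle}
\operatorname{Im}(\bar\omega_iv_i)\quad(1\leq i\leq N),\qquad \sum_{i\in g}\operatorname{Re}(\bar\omega_iv_i)\quad(1\leq g\leq G)
\end{equation}
define a continuous map on this bundle that is real-linear on each fibre. By the two results above, it vanishes at some pair with $\|h\|_2=1$. Let $\epsilon\to0$ along a subsequence. We obtain unit vectors $x,h$ and numbers $|\omega_i|\leq1$ for which \eqref{eqn:bundle} vanishes, with $\omega_i=u_i/|u_i|$ whenever $u_i\neq0$.

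Let $Z=\{i:u_i=0\}$. For $i\in Z$, we have $\bar\omega_iv_i=s_i|v_i|$ with $s_i\in[-1,1]$. In each group $g$, we can change the $s_i$ while keeping $\sum_{i\in Z\cap g}s_i|v_i|$ fixed, until at most one of them differs from $\pm1$. Rounding that one to the nearest sign changes the sum by at most $\|v^{(g)}\|_\infty$.

Since $S$ has full spark, the rows indexed by $Z$ are linearly independent. So there is an $x'$ such that, for $i\in Z$, $(Sx')_i=s_iv_i/|v_i|$ if $v_i\neq0$, and $(Sx')_i=1$ otherwise. For small $t>0$, $S(x+tx')$ has no zero component. At this point, in the direction $v$, we have $b_i=0$ and $a_i=s_i|v_i|$ for $i\in Z$. For $i\notin Z$, we have $b_i\to0$ as $t\to0$. Therefore,
\[
m(S)\leq\lim_{t\downarrow0}\cH\bigl(S(x+tx'),v\bigr)\leq\sum_g\|v^{(g)}\|_\infty^2\leq1 .
\]

Suppose $m(S)=1$. Then $v$ has at most one non-zero component in each group. The function $R(u)=L(u)-\frac12\|u\|_2^2$ is then convex on $\cV$ and vanishes on the multiples of $v$. Hence
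\[
R(u'+tv)\leq\tfrac12R(2u')+\tfrac12R(2tv)=2R(u')
\]
for all $u'\in\cV$ and all real $t$. But if $u'$ has no zero component, the left side is unbounded in $t$, because $n\geq2$. This contradiction shows that $m(S)<1$.

\begin{thebibliography}{99}

\bibitem{BB} \.I.~Bayram and S.~Bulek, ``A penalty function promoting sparsity within and across groups,'' arXiv:1603.03650, 2016.

\bibitem{PS} A.~Parekh and I.~W. Selesnick, ``Convex denoising using non-convex tight frame regularization,'' arXiv:1504.00976, 2015.

\bibitem{Bay} \.I.~Bayram, ``Sparsity within and across overlapping groups,'' arXiv:1708.06166, 2017.

\bibitem{SG} C.~Saunders and V.~K. Goyal, ``SWAGGER: Sparsity within and across groups for general estimation and recovery,'' arXiv:2006.01714, 2020.

\bibitem{Kow} M.~Kowalski, ``Sparse regression using mixed norms,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, pp.~303--324, 2009.

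\bibitem{HMW} T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf, ``Quantum tomography under prior information,'' \emph{Commun. Math. Phys.}, vol.~318, pp.~355--374, 2013.

\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering, and C.~Vinzant, ``An algebraic characterization of injectivity in phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, pp.~346--356, 2015.

\bibitem{Li} Z.~Li, ``Resolution of Vinzant's conjecture on phase retrieval injectivity,'' arXiv:2606.17922, 2026.

\bibitem{Kas} B.~S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~41, pp.~334--351, 1977.

\bibitem{AW} R.~Alaifari and M.~Wellershoff, ``Phase retrieval from sampled Gabor transform magnitudes: counterexamples,'' \emph{J. Fourier Anal. Appl.}, vol.~28, 2022.

\bibitem{GL} P.~Grohs and L.~Liehr, ``On foundational discretization barriers in STFT phase retrieval,'' \emph{J. Fourier Anal. Appl.}, vol.~28, 2022.

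\bibitem{Hir} M.~W. Hirsch, ``Immersions of manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~93, pp.~242--276, 1959.

\bibitem{SS} B.~J. Sanderson and R.~L.~E. Schwarzenberger, ``Non-immersion theorems for differentiable manifolds,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~59, pp.~319--322, 1963.

\end{thebibliography}

\end{document}
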